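\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\TV}{D_{TV}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\sign}{sign}

\title{\bf A Tight Non-Linearity Measure for POMDPs with Actuator Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearization is a standard way to make motion planning under uncertainty affordable. Hoerger, Kurniawati and Elfes bound the resulting loss by SNM, a total variation distance between the true and the linearized one-step models. When noise enters only through the actuators, however, the two transition laws can be mutually singular no matter how small the linearization residual is. We ask how large a residual such a robot can tolerate, and answer this up to absolute constants. We define a number $M$, computable by a semidefinite program, and show that the worst-case distance between true and linearized histories is comparable to $\min\{1,M\}$, as is the worst-case planning loss. This holds for every linear-Gaussian model, time-varying or unstable, in every dimension and at every horizon. For a time-invariant model and residuals of size $\eta$ over $t$ steps, $M\sim\kappa\eta\sqrt t$, where $\kappa$ is an optimal $H_\infty$ gain, and the tolerable residual is asymptotically determined within a factor of $2.1$. As an application, we extend the SNM value bound to singular transitions, allowing terminal collisions. Small residuals cost order $\kappa\eta(1-\gamma)^{-3/2}$, which is sharp. The extended bound also justifies the histograms by which SNM is estimated in practice.
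\end{abstract}

\section{Introduction}

A robot that plans its motion has to allow for imprecise actuators and imprecise sensors. The Partially Observable Markov Decision Process (POMDP) \cite{KLC} accounts for both, but is expensive to solve when the dynamics are non-linear. Many planners therefore work with a linear-Gaussian approximation \cite{LQGMP,HFR}, and one would like to know when the resulting plans can be trusted.

Hoerger, Kurniawati and Elfes \cite{HKE}, extending \cite{WAFR}, address this with the Statistical-distance-based Non-linearity Measure (SNM). It adds the total variation distances between the true and the linearized transition and observation models. They bound the loss from linearizing by a multiple of SNM, and report that histogram estimates of SNM are a useful guide to when a linearization-based solver should be used.

In all three robots of \cite{HKE}, the process noise is added to the control input, which has half as many coordinates as the state. The next state is then confined to a lower-dimensional set, and an arbitrarily small displacement of this set makes the total variation distance equal to one. We check below that this happens for their car, whichever linear-Gaussian model is used. Yet the robot never sees its state exactly, and a small displacement may be lost in the noise. So which linearization errors can a robot actually notice? How does the answer depend on its actuators, its sensors and the horizon?

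We answer these questions with a \emph{Compensation-based Non-linearity Measure} (CNM). The linearized model can explain away a residual by attributing it to sensor noise, while later actuator noise gradually makes up the difference. CNM is the cost of the best such explanation. It bounds the effect of the residuals from above by a known coupling argument. Our main result, Theorem~\ref{th:main}, is that it also bounds their worst-case effect from below, with absolute constants, \emph{for each individual linear model}. Hence no analysis that uses only the linear model and the sizes of the residuals can improve on CNM by more than a constant factor.

We then show how to compute CNM and find its long-horizon behavior (Theorem~\ref{th:lti}). Finally, we derive a value bound for planning among obstacles (Theorem~\ref{th:value}). In our setting it has the bound of \cite{HKE} as a special case, and it can remain informative when SNM is maximal.

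\section{Background and Related Work}

\subsection{Background}

The robot has states $s_k\in\R^n$, observations $o_k\in\R^l$, and actions $a_k$ in a standard Borel space with at least two elements. Its linearized model $\hP$ is
\begin{equation}\label{e:lin}
s_k=A_ks_{k-1}+B_k(a_{k-1})+G_kv_k,\qquad o_k=C_ks_k+w_k\qquad(k\ge1).
\end{equation}
The $v_k$ and $w_k$ are independent standard Gaussian vectors, independent of $s_0\sim b_0$. The matrices may depend on $k$, as they do along a nominal trajectory, $G_k$ may have any rank, and $B_k$ is any Borel function. Non-singular Gaussian sensor noise can always be made standard by rescaling, so an accurate sensor corresponds to a large $C_k$. Vector norms are Euclidean.

The true model $P$ has the same initial belief and arbitrary Borel transition and observation kernels, which may depend on $k$. Any transition kernel can be written as
\begin{equation}\label{e:true}
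s_k=A_ks_{k-1}+B_k(a_{k-1})+G_kv_k+d_k,\qquad d_k=F_k(s_{k-1},a_{k-1},v_k,\xi_k),
\end{equation}
with independent uniform variables $\xi_k$. Choosing $F_k$ amounts to choosing a coupling of the two kernels. We call $d_k$ the \emph{residual}. For dynamics $s_k=f(s_{k-1},a_{k-1},v_k)$ it can be taken to be the Taylor remainder.

A conditional plan $\sigma$ chooses $a_k$ as a Borel function of $o_{1:k}$. We write $P_\sigma,\hP_\sigma$ for the resulting laws and $V_\sigma,\widehat V_\sigma$ for the expected discounted rewards. Rewards are bounded in absolute value by $R_m$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The \emph{loss} of a plan $\widehat\sigma$ that is optimal for $\hP$ is $\sup_\sigma V_\sigma-V_{\widehat\sigma}$.

Let $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. SNM is $\Psi=\Psi_T+\Psi_Z$, where $\Psi_T$ and $\Psi_Z$ are the suprema of $\TV$ between the two transition kernels and between the two observation kernels. The bound proved in \cite{HKE} is
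\begin{equation}\label{e:hke}
\sup_\sigma V_\sigma-V_{\widehat\sigma}\le4\gamma R_m\Psi H^2.
\end{equation}

\begin{proposition}\label{p:car}
Consider the car of \cite{HKE} in free space, any model of the form \eqref{e:lin}, and any action. At almost every state, the two transition laws are at total variation distance one.
\end{proposition}

\begin{proof}
From the state $(x,y,\theta,\upsilon)$, the car's next first coordinate is exactly $x+\Delta t\,\upsilon\cos\theta$. Under \eqref{e:lin} it is Gaussian with a fixed variance and a mean that is affine in the state. If the variance is positive, the laws are singular. If it is zero, they are singular unless the affine function equals $x+\Delta t\,\upsilon\cos\theta$, which happens only on a null set.
\end{proof}

Linearizing afresh at every hidden state would remove this singularity, but the result would no longer be a model that a Kalman filter can use. The values reported in \cite{HKE} come from histograms, to which we return in Section~\ref{s:plan}.

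\subsection{Related Work on Model-Error Bounds}

Inequality \eqref{e:hke} is a simulation lemma, and its factor $H^2$ is unavoidable for general kernels \cite{LP}. Bounds of this kind have been developed for simplified observation models \cite{LBI} and for robust on-line planning \cite{CI}. Kara and Y\"uksel \cite{KY} establish robustness of POMDPs under weaker forms of convergence of the transition kernel. Demirci, Kara and Y\"uksel \cite{DKY} give explicit bounds in the Wasserstein distance, which do apply to singular kernels. Their Wasserstein value bounds use a compact state space, Lipschitz costs and regularity of the filter kernel. We assume instead that the approximate model is linear-Gaussian. In exchange, we allow arbitrary instability and discontinuous rewards, and obtain a converse for every model.

Our upper bound steers an auxiliary process towards the true one and pays for the steering by a change of measure. This idea appears in \cite{ATW}, in privacy amplification by iteration \cite{FMTT}, and in shifted composition \cite{AC3}, which has also been developed for degenerate noise \cite{AC4}. The square-root accumulation of errors is familiar from that literature. In control, the closest construction is the coupling compensator of van Huijgevoort and Haesaert \cite{vHH}. It shifts the noise by a linear feedback to establish an approximate simulation relation \cite{HSA}, with a failure probability charged at each step. The $H_\infty$ norm also measures sensitivity to fixed input perturbations in private filtering \cite{LNP}.

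We claim no novelty for this coupling. What is new, to our knowledge, is that its optimized form is tight for every partially observed linear model. The proof borrows the duality of finite-horizon $H_\infty$ control \cite{BB,Arv}, a test statistic built from random Fourier features \cite{RR}, and the device of storing information in the digits of a hidden state, used for privacy lower bounds in \cite{Ann}.

\section{CNM}\label{s:cnm}

Fix a horizon $t$ and residual bounds $\eta_1,\dots,\eta_t>0$. Imagine a linear system that follows the true one at an offset $e_k$. It reduces the offset by adding $u_k$ to its actuator noise, and it reproduces the true observation by adding $C_ke_k$ to its sensor noise. With feedback gains $K_k$,
\begin{equation}\label{e:comp}
e_0=0,\qquad u_k=K_ke_{k-1},\qquad e_k=A_ke_{k-1}-G_ku_k+d_k.
\end{equation}
This system is used only in the analysis. The robot does not run it.

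\begin{definition}
Positive weights $\lambda_1,\dots,\lambda_t$ are \emph{admissible} if there are gains $K_k$ such that
\begin{equation}\label{e:adm}
\sum_{k=1}^t\big(|u_k|^2+|C_ke_k|^2\big)\le\sum_{k=1}^t\lambda_k|d_k|^2\qquad\text{for all }d_1,\dots,d_t\in\R^n.
\end{equation}
The CNM is $M=\inf\big\{(\sum_k\lambda_k\eta_k^2)^{1/2}:\lambda\text{ admissible}\big\}$.
\end{definition}

Let $\cP$ be the set of true models that have the sensor of \eqref{e:lin} and satisfy $|F_k|\le\eta_k$ for $k\le t$. The robot can subtract the nominal effect of its actions from its observations:
\[
z_0=0,\qquad z_k=A_kz_{k-1}+B_k(a_{k-1}),\qquad y_k=o_k-C_kz_k.
\]
Under $\hP$, the law of $y=y_{1:t}$ does not depend on the plan. Define
\[
\Delta^+=\sup_{P\in\cP}\ \sup_\sigma\ \TV\big(P_\sigma(o_{1:t}),\hP_\sigma(o_{1:t})\big),\qquad
\Delta^-=\sup_{P\in\cP,\,E}\ \inf_\sigma\ \big[P_\sigma(y\in E)-\hP(y\in E)\big].
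\]
Thus $\Delta^+$ is the largest discrepancy that any plan can experience, while $\Delta^-\le\Delta^+$ is a discrepancy that a single true model forces on all plans. With $\Phi$ the standard normal distribution function, put
\[
\Upsilon(x)=\TV\big(N(0,1),N(x,1)\big)=2\Phi(x/2)-1\le\min\{1,x/\sqrt{2\pi}\}.
\]

\begin{theorem}\label{th:main}
For every model \eqref{e:lin}, initial belief, horizon and choice of residual bounds,
\[
\max\Big\{\tfrac1{50}\min\{M,\tfrac1{25}\},\ 1-25M^{-1/4}\Big\}\ \le\ \Delta^-\ \le\ \Delta^+\ \le\ \Upsilon(M).
\]
\end{theorem}

In particular, along any sequence of problems, $\Delta^\pm\to0$ exactly when $M\to0$, and $\Delta^\pm\to1$ exactly when $M\to\infty$. The same number governs planning.

\begin{corollary}\label{c:loss}
The supremum of the loss, over $P\in\cP$ and over payoffs in $[0,1]$ that are functions of $(a_{0:t-1},o_{1:t})$, lies between $\Delta^-$ and $2\Delta^+$. It is therefore comparable to $\min\{1,M\}$, with absolute constants.
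\end{corollary}

\begin{proof}
The two values of any plan differ by at most $\Delta^+$, which gives the upper bound. For the lower bound, take $P$ and $E$ for which the infimum in $\Delta^-$ is $\Delta>0$, and let $0<\eps<\Delta$. Pay $\mathbf 1_E(y)$ if the first action is a designated one, and the constant $\hP(y\in E)+\eps$ otherwise. Every plan optimal for $\hP$ takes the constant and loses at least $\Delta-\eps$.
\end{proof}

\subsection{The Upper Bound}

We need the following known fact, which is fully adaptive composition for Gaussian differential privacy \cite{ST}. A short proof is included in Appendix~\ref{a:shift}.

\begin{lemma}\label{l:shift}
Let $(\mathcal F_i)_{i=0}^N$ be a filtration. Let $\zeta_i$ be an $\mathcal F_i$-measurable standard Gaussian vector independent of $\mathcal F_{i-1}$, and let $\mu_i$ be $\mathcal F_{i-1}$-measurable, with $\sum_i|\mu_i|^2\le m^2$. For any $\mathcal F_0$-measurable $X$, the laws of $(X,(\zeta_i+\mu_i)_i)$ and $(X,(\zeta_i)_i)$ are within $\Upsilon(m)$ in total variation.
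\end{lemma}

Take admissible weights and their gains, and let $m^2=\sum_k\lambda_k\eta_k^2$. Run any plan on $P\in\cP$ and feed the residuals to \eqref{e:comp}. The \emph{shadow} $\widehat s_k=s_k-e_k$ satisfies
\[
\widehat s_k=A_k\widehat s_{k-1}+B_k(a_{k-1})+G_k(v_k+u_k),\qquad o_k=C_k\widehat s_k+(w_k+C_ke_k).
\]
These are the equations of $\hP$ under the same plan, with shifted noise. Reveal $s_0,(v_1,\xi_1),w_1,(v_2,\xi_2),\dots$ in this order. Each shift is known before the noise to which it is added, and by \eqref{e:adm} the squared shifts sum to at most $m^2$. Lemma~\ref{l:shift} gives
\begin{equation}\label{e:shadow}
\TV\big(P_\sigma(\widehat s_{0:t},o_{1:t}),\ \hP_\sigma(s_{0:t},o_{1:t})\big)\le\Upsilon(m).
\end{equation}
Discarding the states and optimizing the weights proves $\Delta^+\le\Upsilon(M)$.

\subsection{The Lower Bound}\label{s:lower}

We first describe $M$ by a dual problem. A \emph{probe} consists of a starting time $\tau\in\{1,\dots,t\}$ and vectors $\theta_\tau,\dots,\theta_t\in\R^l$. Its sensitivities $p_k$ and its energy $\cE$ are
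\[
p_{t+1}=0,\qquad p_k=C_k^\top\theta_k+A_{k+1}^\top p_{k+1}\quad(\tau\le k\le t),\qquad
\cE=\sum_{k\ge\tau}|\theta_k|^2+\sum_{k>\tau}|G_k^\top p_k|^2.
\]
For $k<\tau$ we set $\theta_k=0$ and $p_k=0$. If $x_k=A_kx_{k-1}+f_k$, telescoping gives
\begin{equation}\label{e:adj}
\sum_{k\ge\tau}\theta_k\cdot C_kx_k=p_\tau\cdot A_\tau x_{\tau-1}+\sum_{k\ge\tau}p_k\cdot f_k.
\end{equation}
A \emph{mixture} is a finite family of probes of energy one, indexed by $j$, with weights $\omega_j>0$ that sum to one. Its \emph{value} is
\[
m=\sum_k\eta_k\sqrt{q_k},\qquad\text{where }q_k=\sum_j\omega_j|p_k^j|^2.
\]

\begin{lemma}\label{l:dual}
\emph{(a)} If $\lambda$ is admissible, then $\sum_k|p_k|^2/\lambda_k\le\cE$ for every probe.
\emph{(b)} If $\rho<1$ and $\sum_k|p_k|^2/\lambda_k\le\rho\cE$ for every probe, then $\lambda$ is admissible.
\emph{(c)} $M$ is the maximum value of a mixture.
\end{lemma}

The residuals that we construct depend on the past. The next lemma shows that Markov models can imitate them.

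\begin{lemma}\label{l:memory}
Let $d_k$ be Borel functions of $(s_0,v_{1:k})$ with $|d_k|\le\eta_k$, and let
\begin{equation}\label{e:free}
x_0=s_0,\qquad x_k=A_kx_{k-1}+G_kv_k+d_k,\qquad y_k=C_kx_k+w_k.
\end{equation}
Then the total variation distance between the law of this $y$ and the law of $y$ under $\hP$ is at most $\Delta^-$.
\end{lemma}

The proofs are in Appendices~\ref{a:dual} and~\ref{a:memory}. The functions $d_k$ may also depend on an independent random seed that the observer knows. Indeed, the distance between the joint laws of seed and $y$ is the average of the distances for fixed seeds.

\paragraph{Construction.}
By \eqref{e:adj}, the statistic $\sum_k\theta_k\cdot y_k$ of a probe is the sum of the effect of the residuals, fresh noise of variance one, and a term fixed at time $\tau$. The last term may have enormous variance, which makes a linear test useless. But the residuals can depend on this term. We therefore turn it into a phase and test periodic functions of the statistic.

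Fix a mixture of value $m$ and a frequency $\alpha>0$. Put $r=\max_j\sum_k\eta_k|p^j_k|$. Lemma~\ref{l:dual}(c), applied to single probes, gives $r\le M$. The seed consists of independent uniform angles $\phi_j$. In \eqref{e:free}, define recursively
\begin{gather*}
\psi_j=\phi_j+\alpha\,p^j_{\tau_j}\cdot\big(A_{\tau_j}x_{\tau_j-1}+G_{\tau_j}v_{\tau_j}\big)\pmod{2\pi},\\
g_k=\sum_j\sqrt{2\omega_j}\,\cos(\psi_j)\,p^j_k,\qquad d_k=\eta_k\,g_k/|g_k|,
\end{gather*}
with $d_k=0$ if $g_k=0$. Only probes with $\tau_j\le k$ contribute to $g_k$, so $d_k$ depends only on $(\phi,s_0,v_{1:k})$. Given $(s_0,v,w)$, the difference $\psi_j-\phi_j$ depends only on the angles of probes that start strictly before $\tau_j$. Hence \emph{the $\psi_j$ are independent uniform angles, independent of $(s_0,v,w)$}.

By \eqref{e:adj}, we have $\phi_j+\alpha\sum_k\theta^j_k\cdot y_k=U_j+\alpha D_j$ modulo $2\pi$, where
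\[
U_j=\psi_j+\alpha N_j,\qquad N_j=\sum_k\theta^j_k\cdot w_k+\sum_{k>\tau_j}p^j_k\cdot G_kv_k,\qquad D_j=\sum_kp^j_k\cdot d_k.
\]
Each $N_j$ is standard Gaussian, and $|D_j|\le r$. The $N_j$ may be correlated, but the $U_j$ are again independent uniform angles. Our test statistic is
\[
S=\sum_j\sqrt{2\omega_j}\,\sin\Big(\phi_j+\alpha\sum_k\theta^j_k\cdot y_k\Big).
\]
Under $\hP$ the seed is independent of $y$, so the statistic has the law of $S_0=\sum_j\sqrt{2\omega_j}\sin U_j$. From now on $S$ denotes the statistic under \eqref{e:free}. By Lemma~\ref{l:memory}, $\Delta^-$ is at least the total variation distance between the laws of $S$ and $S_0$.

\paragraph{Estimates.}
Let $\chi(u,x)=\sin(u+x)-\sin u-x\cos u$. Then $S=S_0+\alpha L+\cR$, where
\[
L=\sum_kd_k\cdot h_k,\qquad h_k=\sum_j\sqrt{2\omega_j}\,\cos(U_j)\,p^j_k,\qquad \cR=\sum_j\sqrt{2\omega_j}\,\chi(U_j,\alpha D_j).
\]
Expanding the powers and using independence gives
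\[
\E S_0^2=1,\qquad\E S_0^4\le3,\qquad\E|g_k|^2=\E|h_k|^2=q_k,\qquad\E|g_k|^4\le3q_k^2.
\]
H\"older's inequality then gives $\E|g_k|\ge\sqrt{q_k/3}$. Moreover, $d_k$ is a function of $\psi$, and $\E[h_k\mid\psi]=e^{-\alpha^2/2}g_k$. With $L_0=\sum_k\eta_k|g_k|$, we obtain
\begin{equation}\label{e:L}
\E L=e^{-\alpha^2/2}\,\E L_0,\qquad\E L_0\ge m/\sqrt3,\qquad(\E L^2)^{1/2}\le m.
\end{equation}

For $\cR$ we use the contraction principle \cite[Theorem~4.12]{LT}: if $\epsilon_j$ are independent uniform signs, $\mathcal T$ is a bounded set of vectors, and $f_j$ are $1$-Lipschitz with $f_j(0)=0$, then
\[
\E\sup_{x\in\mathcal T}\Big|\sum_j\epsilon_jf_j(x_j)\Big|\le2\,\E\sup_{x\in\mathcal T}\Big|\sum_j\epsilon_jx_j\Big|.
\]
Bound $|\cR|$ by its supremum over all sequences with $|d_k|\le\eta_k$. Since $\chi(u+\pi,x)=-\chi(u,x)$, conditioning on the $U_j$ modulo $\pi$ leaves independent signs on the terms. The function $x\mapsto\chi(u,\alpha x)$ vanishes at zero and is $\alpha^2r$-Lipschitz on $[-r,r]$. Therefore
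\begin{equation}\label{e:R}
\E|\cR|\le2\alpha^2r\sum_k\eta_k\,\E\Big|\sum_j\epsilon_j\sqrt{2\omega_j}\,p^j_k\Big|\le2\sqrt2\,\alpha^2rm.
\end{equation}
For the rest of the proof, choose a mixture with $m=M$.

\paragraph{Small $M$.}
Suppose $M\le1/25$ and take $\alpha=1$. Taylor's formula and $1-\cos x\le x^2/2$ give
\[
3\big(\sin(S/3)-\sin(S_0/3)\big)\ge L-\frac{|L|S_0^2}{18}-\frac{L^2}6-|\cR|.
\]
The expectation of the left side is at most $6\Delta^-$. By \eqref{e:L}, \eqref{e:R} and Cauchy--Schwarz,
\[
6\Delta^-\ge\Big(\frac1{\sqrt{3e}}-\frac{\sqrt3}{18}\Big)M-\Big(\frac16+2\sqrt2\Big)M^2\ge\frac M4-3M^2\ge0.13\,M.
\]
Hence $\Delta^-\ge M/50$. If $M>1/25$, scale all $\eta_k$ down until $M=1/25$, which can only decrease $\Delta^-$. This proves the first lower bound.

\paragraph{Large $M$.}
We may assume $M\ge1$. Suppose first that $r<\sqrt M$, and take $\alpha=M^{-3/4}$. Since
\[
L_0=\max_{|d_k|\le\eta_k}\ \sum_j\sqrt{2\omega_j}\,\cos(\psi_j)\sum_kp^j_k\cdot d_k,
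\]
replacing $\psi_j$ by $\psi_j'$ changes $L_0$ by at most $\sqrt{2\omega_j}\,r\,|\cos\psi_j-\cos\psi'_j|$. The Efron--Stein inequality gives $\operatorname{Var}L_0\le r^2$. Conditioning on the $N_j$ gives
\[
\E|h_k-g_k|^2=\sum_j2\omega_j|p^j_k|^2\,\E(1-\cos\alpha N_j)\le\alpha^2q_k,
\]
so $\E|L-L_0|\le\alpha M$. Put $b=\alpha\E L_0\ge M^{1/4}/\sqrt3$. Then
\[
\E|S-b|\le1+\alpha r+\alpha^2M+2\sqrt2\,\alpha^2rM\le6,\qquad\E|S_0|\le1.
\]
Thresholding at $b/2$ and using Markov's inequality gives $\Delta^-\ge1-14/b\ge1-25M^{-1/4}$.

If $r\ge\sqrt M$, one probe suffices. Take a probe that attains $r$ and a seed $\phi$ uniform on $[0,2r)$. At its starting time $\tau$, choose $c\in[-1,1)$ such that
\[
p_\tau\cdot(A_\tau x_{\tau-1}+G_\tau v_\tau)+cr\in\phi+2r\mathbb Z.
\]
Put $d_k=c\,\eta_kp_k/|p_k|$, with $d_k=0$ when $p_k=0$. By \eqref{e:adj}, $\sum_k\theta_k\cdot y_k$ is a point of $\phi+2r\mathbb Z$ plus a standard Gaussian variable. It lies within $\sqrt r$ of this set with probability at least $1-1/r$, against $1/\sqrt r$ under $\hP$. So $\Delta^-\ge1-2/\sqrt r\ge1-2M^{-1/4}$. This completes the proof of Theorem~\ref{th:main}. \hfill$\square$

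\section{Computing CNM}\label{s:compute}

Put $\mu_k=1/\lambda_k$. By Lemma~\ref{l:dual}(a,b), $M^2$ is the infimum of $\sum_k\eta_k^2/\mu_k$ subject to $\sum_k\mu_k|p_k|^2\le\cE$ for all probes. For each starting time, this constraint compares two quadratic forms in $\theta$ and is linear in $\mu$. Thus $M^2$ is the value of a semidefinite program with $t$ blocks of order at most $tl$, and $t$ blocks of order two for the objective. No sampling of beliefs or search over plans is involved.

For long horizons, a single constant is enough. Suppose that $A,G,C$ and $\eta$ do not depend on $k$. Let $\kappa^2\in[0,\infty]$ be the supremum of $\sum_k|p_k|^2$ over probes of energy one and of any length.

\begin{theorem}\label{th:lti}
For a time-invariant model, the following hold.
\begin{enumerate}
\item[(a)] $M\le\kappa\eta\sqrt t$ for every $t$, and $M/(\eta\sqrt t)\to\kappa$ as $t\to\infty$.
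\item[(b)] If $\eta=\beta/\sqrt t$ with $\beta>0$ fixed, then
\[
\Upsilon\Big(\sqrt{\tfrac2{\pi e}}\,\kappa\beta\Big)\le\liminf_{t\to\infty}\Delta^-\le\limsup_{t\to\infty}\Delta^+\le\Upsilon(\kappa\beta).
\]
\item[(c)] If $(A,C)$ is detectable, then
\[
\kappa=\inf_K\ \max_{|z|=1}\left\|\begin{bmatrix}K\\C\end{bmatrix}(zI-A+GK)^{-1}\right\|,
\]
where $K$ ranges over the gains for which $A-GK$ has spectral radius below one. In particular, $\kappa$ is finite exactly when $(A,G)$ is stabilizable.
\end{enumerate}
\end{theorem}

Since $\sqrt{\pi e/2}<2.1$, part (b) determines the residual that can be tolerated, at any prescribed discrepancy, within a factor of $2.1$. Part (c) says that instability does not change the rate $\sqrt t$, provided the noise can eventually reach every mode that is not stable.

\begin{proof}
(a) By Lemma~\ref{l:dual}(b), constant weights $\lambda>\kappa^2$ are admissible, which gives the inequality. For the limit, fix a probe of energy one and length $\ell$, with $\sum_k|p_k|^2=\nu^2$. Form the uniform mixture of its $J=t-\ell+1$ translates. Then $q_k\le\nu^2/J$, with equality for $\ell\le k\le J$. So $M\ge(J-\ell+1)\eta\nu/\sqrt J$. Let $t\to\infty$ and then $\nu\to\kappa$.

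(b) The upper bound follows from (a) and Theorem~\ref{th:main}. For the lower bound, repeat each translate $n_0$ times, keep the weights uniform, and use the construction of Section~\ref{s:lower} with $\alpha=1$. As $t\to\infty$ we have $m=O(1)$ and $r=O(t^{-1/2})$, so $\E|\cR|\to0$ by \eqref{e:R}. Each term $d_k\cdot h_k$ is $O(1/t)$, and terms at least $2\ell$ steps apart are independent. Hence $\operatorname{Var}L\to0$.

The law of $g=\sqrt J\,g_k$ is the same for all $t$ and all $\ell\le k\le J$. By \eqref{e:L}, $L\to b:=e^{-1/2}\beta\,\E|g|$ in probability. By the central limit theorem, $S_0$ and $S$ converge in law to $N(0,1)$ and $N(b,1)$. Thresholding at $b/2$ gives $\liminf\Delta^-\ge\Upsilon(b)$.

As $n_0\to\infty$, the vector $g$, whose second moment is $\nu^2$, converges in law to a centered Gaussian vector with the same second moment. The norm of this limit has the form $\nu(\sum_ic_i\zeta_i^2)^{1/2}\ge\nu\sum_ic_i|\zeta_i|$, with $\zeta_i$ standard Gaussian and $c_i\ge0$ summing to one. Thus $\lim\E|g|\ge\nu\sqrt{2/\pi}$. Finally let $\nu\to\kappa$.

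Part (c) is standard $H_\infty$ theory, and we derive it in Appendix~\ref{a:dual}.
\end{proof}

\section{An Application of CNM for Planning}\label{s:plan}

Motion planning has two features that we have not yet allowed. Residuals are occasionally large, for instance at contacts. Rewards also depend discontinuously on the hidden state, and a collision may end the run. For the first feature, we let SNM ignore small displacements, in the manner of the liftings of \cite{HSA}.

\begin{definition}
The SNM at resolution $\eta\ge0$ is $\Psi^\eta=\Psi_T^\eta+\Psi_Z$, where
\[
\Psi_T^\eta=\inf_F\ \sup_{k,s,a}\ \Pr\big(|F_k(s,a,v,\xi)|>\eta\big)
\]
and the infimum is over all representations \eqref{e:true} of the true kernel.
\end{definition}

Maximal coupling gives $\Psi^0=\Psi$. Now partition $\R^n$ into countably many bins of diameter at most $\eta$. Let $\pi_i$ and $\widehat\pi_i$ be the probabilities of bin $i$ under the two transition laws. Coupling the bin indices maximally, and then sampling inside the bins, gives
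\begin{equation}\label{e:hist}
\Psi_T^\eta\le\sup_{k,s,a}\ \tfrac12\sum_i|\pi_i-\widehat\pi_i|.
\end{equation}
The sum on the right is what the histogram method of \cite{HKE} estimates.

For the second feature, let $\partial^\eps O$ be the set of points within distance $\eps$ of the boundary of $O$. Call a closed set $O$ \emph{thick} if there is a constant $c_O$ such that
\[
\vol\big(\partial^\eps O\cap\Ball(x,1)\big)\le c_O\,\eps\,\vol\big(O\cap\Ball(x,3)\big)\qquad(x\in\R^n,\ 0<\eps\le1).
\]
This holds whenever the boundary layer has volume $O(\eps)$ in every unit ball, and every unit ball centered on the boundary contains a fixed volume of $O$. Examples are half-spaces, convex bodies, and convex bodies in position with unrestricted velocity. Finite unions of thick sets are thick.

Fix finitely many thick regions, such as obstacles and goals, and let $O$ be the union of those that are terminal. In both models, the reward at step $k$ is
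\[
J_k=R_k(s_k,a_{0:k},o_{1:k})\,\mathbf 1\{s_0,\dots,s_{k-1}\notin O\}.
\]
We assume $|R_k|\le R_m$, and $|R_k(s,\cdot)-R_k(s',\cdot)|\le R_m\Lambda|s-s'|$ whenever $s$ and $s'$ lie in exactly the same regions.

\begin{theorem}\label{th:value}
Let $\hP$ be time-invariant, with $(A,G)$ controllable, $(A,C)$ detectable and $b_0$ a non-degenerate Gaussian. Let $\kappa'>\kappa$ and $0<\delta<1/2$. There is a constant $c$, depending only on $A,G,C,b_0,\kappa',\delta,\Lambda$ and the regions, such that for every true model, every $\gamma$, every $\eta\ge0$ and every plan $\widehat\sigma$ optimal for $\hP$,
\begin{equation}\label{e:value}
\sup_\sigma V_\sigma-V_{\widehat\sigma}\le R_m\Big(4\gamma\Psi^\eta H^2+\sqrt2\,\kappa'\eta H^{3/2}+c\,\eta H^{1+\delta}\Big).
\end{equation}
Conversely, for each such $\hP$, all sufficiently large $H$ and all $\eta>0$, there are a true model with $\Psi^\eta=0$ and a history-dependent reward for which the loss is at least $c_0R_m\min\{H,\kappa\eta H^{3/2}\}$. The constant $c_0>0$ is absolute.
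\end{theorem}

At $\eta=0$, \eqref{e:value} is \eqref{e:hke}. For $\eta>0$, \eqref{e:hist} shows that the histogram distance is itself a valid certificate, at a price proportional to the bin diameter. Refining the bins indefinitely can destroy the certificate, by Proposition~\ref{p:car}.

The difficulty in the proof is that the true state may collide while its shadow does not. A union bound over time would charge $\eta H^2$ for this. We do better because a run that often comes close to a thick obstacle is likely to end soon. The following lemma, proved in Appendix~\ref{a:miss}, makes this precise.

\begin{lemma}\label{l:miss}
Let $\mathcal N_t$ be the set of paths $s_{0:t}$ for which either $s_t$ is within $\eps$ of the boundary of some region, or there is a $k\le t$ with $s_k\in\partial^\eps O$ and $s_0,\dots,s_{k-1}\notin O$. Under the assumptions of Theorem~\ref{th:value},
\[
\hP_\sigma(\mathcal N_t)\le c_1\,\eps\,(t+1)^\delta,
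\]
where $c_1$ does not depend on $\sigma$, $t$ or $\eps$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:value}]
Fix a plan and a representation \eqref{e:true}, and let $\Psi'$ be $\Psi_Z$ plus the supremum of $\Pr(|F_k|>\eta)$. Let $P'$ be the model that uses the linear sensor and replaces each residual larger than $\eta$ by zero. Coupling step by step gives
\[
|\E_PJ_t-\E_{P'}J_t|\le2R_m\,t\,\Psi'.
\]
If $\eta=0$, then $P'=\hP$. Otherwise, Theorem~\ref{th:lti}(c) provides a stabilizing gain for which \eqref{e:adm} holds with $\lambda_k=\kappa'^2$. Then \eqref{e:shadow} holds for $P'$ with $m=\kappa'\eta\sqrt t$, and
\[
|e_k|\le\eps:=\eta\sum_{i\ge0}\|(A-GK)^i\|.
\]
If the shadow is not in $\mathcal N_t$, then the state path and the shadow either first enter $O$ at the same step or both avoid it through step $t$. They also lie in the same regions at step $t$. Their rewards $J_t$ therefore differ by at most $R_m\Lambda\eps$.

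Define $\bar J_t=R_m$ on $\mathcal N_t$ and $\bar J_t=\min\{R_m,J_t+R_m\Lambda\eps\}$ elsewhere. Then $J_t$ of the state path is at most $\bar J_t$ of the shadow. Apply \eqref{e:shadow} to $\bar J_t$, and repeat the argument for $-J_t$. This gives
\[
|\E_{P'}J_t-\E_{\hP}J_t|\le2R_m\Upsilon(\kappa'\eta\sqrt t)+2R_m\hP_\sigma(\mathcal N_t)+R_m\Lambda\eps.
\]

It remains to sum over $t$. We have $\sum_t\gamma^tt=\gamma H^2$, and $\sum_t\gamma^t(t+1)^\delta\le H^{1+\delta}$ by Jensen's inequality. For $\zeta$ standard Gaussian, $\Upsilon(x\sqrt t)=\Pr(t\ge4\zeta^2/x^2)$, so
\[
\sum_t\gamma^t\,\Upsilon(x\sqrt t)\le H\,\E\gamma^{4\zeta^2/x^2}=\frac{Hx}{\sqrt{x^2+8\ln(1/\gamma)}}\le\frac{xH^{3/2}}{\sqrt8}.
\]
Using Lemma~\ref{l:miss} and letting $\Psi'\downarrow\Psi^\eta$, we find that $|V_\sigma-\widehat V_\sigma|$ is at most half the right side of \eqref{e:value}, for every plan. As in \cite{HKE}, the loss is at most twice the supremum of this difference.

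For the converse, let $t=\lceil H\rceil$. For large $H$ we have $\gamma^t\ge1/3$ and $M\ge\kappa\eta\sqrt t/2$, by Theorem~\ref{th:lti}(a). This is uniform in $\eta$, because $M$ is proportional to $\eta$. Take a model and a payoff from Corollary~\ref{c:loss} with loss at least $\Delta^-/2$, and let the residuals vanish after step $t$. Use no terminal regions, and pay $R_m$ times that payoff at every step from $t$ on. The loss is at least $R_mH\Delta^-/6$, and Theorem~\ref{th:main} gives the claim.
\end{proof}

\section{Examples and Results}

The following examples are analytic. They show the role of the sensor, the sharpness of the exponent $3/2$ for ordinary rewards, and the use of the method when the residual is small only locally.

\subsection{Effect of Sensor Accuracy}

Consider a scalar integrator with actuator error $\eps_T$ and sensing error $\eps_Z$, so that $A=1$, $G=\eps_T$ and $C=1/\eps_Z$. Then
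\[
\kappa^2=\eps_T^{-2}+\eps_Z^{-2}.
\]
Indeed, $K=1/\eps_T$ gives $e_k=d_k$ and attains this value. The stabilizing gains are $K=c/\eps_T$ with $0<c<2$. Evaluating Theorem~\ref{th:lti}(c) at $z=1$ when $c\le1$, and at $z=-1$ when $c\ge1$, shows that none does better.

A residual sequence fixed in advance can be absorbed into the actuator noise. It causes a discrepancy of at most $\Upsilon(\eta\sqrt t/\eps_T)$, whatever the sensor. For $\eps_Z\ll\eps_T$, a non-linearity can therefore be far more visible than any bias of the same size.

On the other hand, the constant residual $\beta/\sqrt t$ gives the limiting discrepancy $\Upsilon(\beta/\eps_T)$ from $y_t$ alone. Letting $\eps_Z/\eps_T\to\infty$ shows that the constant in the upper bound of Theorem~\ref{th:lti}(b) cannot be reduced.

\subsection{Rewards That Depend Only on the State}

Let $s=(s^{(1)},s^{(2)})$, $A=\operatorname{diag}(1,3)$, $G=C=I$ and $b_0=N(0,I)$. The actions are $\pm1$, with $B(a)=(0,ba)$, and the reward is $\sign(s^{(1)})\sign(s^{(2)})$. On the event
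\[
|s_0^{(2)}|+\sum_{i\ge1}3^{-i}|v_i^{(2)}|<b/6,
\]
the sign of $s_k^{(2)}$ equals $a_0$ for all $k\ge1$, whatever the later actions are. This event has probability $1-\eps_b$, where $\eps_b\to0$ as $b\to\infty$.

Given any plan computed from $\hP$, let the true residual be the constant $(-a_0\eta,0)$. The plan's expected reward at step $k$ is at most $-\Upsilon(2\eta k/\sqrt{k+1})+2\eps_b$. A plan with the opposite first action earns at least the negative of this. For $\eta=H^{-1/2}$, $H\ge2$ and a large fixed $b$, the loss is at least a constant times $H=\eta H^{3/2}$. So the exponent in \eqref{e:value} is needed even for a constant residual and a reward $R(s)$.

\subsection{Smooth Robots with Small Noise}

Let $s_k=f(s_{k-1},a_{k-1}+\eps v_k)$ and $o_k=h(s_k)+\eps w_k$, where $f$ and $h$ vanish at the origin and are $C^2$ near it. Let $\hP$ be the linearization at the origin, and assume that the Jacobians $(A,B)$ of $f$ form a stabilizable pair. The non-linearity need not lie in the range of $B$.

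\begin{proposition}
There are $c,\rho_0>0$, depending only on $f$ and $h$, such that for every plan, every $t$, every $\eps>0$ and every $0<\rho\le\rho_0$,
\[
\TV\big(P_\sigma(o_{1:t}),\hP_\sigma(o_{1:t})\big)\le\frac{c\rho^2\sqrt t}{\eps}+t\Pr(\eps|v_1|>\rho)+\hP_\sigma\Big(\max_{k\le t}\max\{|s_k|,|a_k|\}>\rho\Big).
\]
\end{proposition}

\begin{proof}
Let $\eta=O(\rho^2)$ bound both Taylor remainders when the arguments have norm at most $2\rho$. Let $P'$ replace any remainder larger than $\eta$ by zero. Fix $K_0$ with $A-BK_0$ stable, and use the gain $K_0/\eps$ with $G=\eps B$. Then $|e_k|=O(\eta)$, which is at most $\rho$ if $\rho_0$ is small. Include the sensor remainder in the shift of $w_k$. Every shift is $O(\eta/\eps)$, so the proof of \eqref{e:shadow} applies to $P'$ with $m=O(\eta\sqrt t/\eps)$.

If the shadow, the actions and the vectors $\eps v_k$ all have norm at most $\rho$, no remainder is replaced, and $P$ and $P'$ follow the same path. By \eqref{e:shadow}, this fails with probability at most $\Upsilon(m)$ plus the last two terms of the claim. A second use of \eqref{e:shadow} compares $P'$ with $\hP$.
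\end{proof}

For instance, let the plan be a fixed stabilizing linear output feedback, and let $b_0$ be a centered Gaussian with covariance $O(\eps^2)$. Taking $\rho$ to be a large multiple of $\eps\sqrt{\ln(1/\eps)}$ shows that the distance tends to zero whenever $t=o\big((\eps\ln(1/\eps))^{-2}\big)$. This holds even if $\Psi_T=1$ for every $\eps$.

\section{Summary and Future Work}

For robots with actuator noise, the one-step total variation distance can be maximal while the linearization is accurate. We have shown that the worst-case effect of bounded residuals is determined, up to absolute constants and for every linear-Gaussian model, by the cost of attributing them causally to noise. This leads to a value bound with the sharp rate $\kappa\eta H^{3/2}$, and gives the histogram estimate of SNM a meaning at a fixed bin size.

Several questions remain. We have not found the exact limit in Theorem~\ref{th:lti}(b). The kernels in our general lower bound are highly irregular, so a smaller measure may suffice when derivatives of the residual are also controlled. Finally, our linear model is fixed before the run. A matching characterization for planners that re-linearize on-line, or that switch between solvers as in \cite{HKE}, is left open.

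\begin{thebibliography}{99}

\bibitem{KLC} L.~Kaelbling, M.~Littman and A.~Cassandra, ``Planning and acting in partially observable stochastic domains,'' \emph{Artificial Intelligence}, 1998.

\bibitem{LQGMP} J.~van den Berg, P.~Abbeel and K.~Goldberg, ``LQG-MP: Optimized path planning for robots with motion uncertainty and imperfect state information,'' \emph{Int. J. Robotics Research}, 2011.

\bibitem{HFR} W.~Sun, S.~Patil and R.~Alterovitz, ``High-frequency replanning under uncertainty using parallel sampling-based motion planning,'' \emph{IEEE Trans. Robotics}, 2015.

\bibitem{HKE} M.~Hoerger, H.~Kurniawati and A.~Elfes, ``Non-linearity measure for POMDP-based motion planning,'' arXiv:2005.14406, 2020.

\bibitem{WAFR} M.~Hoerger, H.~Kurniawati, T.~Bandyopadhyay and A.~Elfes, ``Linearization in motion planning under uncertainty,'' \emph{WAFR}, 2016.

\bibitem{LP} S.~Lobel and R.~Parr, ``An optimal tightness bound for the simulation lemma,'' \emph{Reinforcement Learning Conference}, 2024.

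\bibitem{LBI} I.~Lev-Yehudi, M.~Barenboim and V.~Indelman, ``Simplifying complex observation models in continuous POMDP planning with probabilistic guarantees and practice,'' \emph{AAAI}, 2024.

\bibitem{CI} E.~Caduri Kalif and V.~Indelman, ``Online planning for continuous robust POMDPs with formal guarantees,'' arXiv:2612.05173, 2026.

\bibitem{KY} A.~D.~Kara and S.~Y\"uksel, ``Robustness to incorrect system models in stochastic control,'' \emph{SIAM J. Control Optim.}, 2020.

\bibitem{DKY} Y.~E.~Demirci, A.~D.~Kara and S.~Y\"uksel, ``Sensitivity to information channel and model perturbations in partially observable stochastic control,'' arXiv:2508.10658.

\bibitem{ATW} M.~Arnaudon, A.~Thalmaier and F.-Y.~Wang, ``Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below,'' \emph{Bull. Sci. Math.}, 2006.

\bibitem{FMTT} V.~Feldman, I.~Mironov, K.~Talwar and A.~Thakurta, ``Privacy amplification by iteration,'' \emph{FOCS}, 2018.

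\bibitem{AC3} J.~M.~Altschuler and S.~Chewi, ``Shifted composition III: Local error framework for KL divergence,'' arXiv:2412.17997, 2024.

\bibitem{AC4} J.~M.~Altschuler, S.~Chewi and M.~S.~Zhang, ``Shifted composition IV: Toward ballistic acceleration for log-concave sampling,'' arXiv:2506.23062, 2025.

\bibitem{vHH} B.~C.~van Huijgevoort and S.~Haesaert, ``Similarity quantification for linear stochastic systems: A coupling compensator approach,'' \emph{Automatica}, 2022.

\bibitem{HSA} S.~Haesaert, S.~Esmaeil Zadeh Soudjani and A.~Abate, ``Verification of general Markov decision processes by approximate similarity relations and policy refinement,'' \emph{SIAM J. Control Optim.}, 2017.

\bibitem{LNP} J.~Le Ny and G.~J.~Pappas, ``Differentially private filtering,'' \emph{IEEE Trans. Automatic Control}, 2014.

\bibitem{BB} T.~Ba\c{s}ar and P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed. Birkh\"auser, 1995.

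\bibitem{Arv} W.~Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Functional Analysis}, 1975.

\bibitem{RR} A.~Rahimi and B.~Recht, ``Random features for large-scale kernel machines,'' \emph{NIPS}, 2007.

\bibitem{Ann} M.~S.~M.~S.~Annamalai, ``It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss,'' \emph{AISec}, 2024. arXiv:2407.06496.

\bibitem{ST} A.~Smith and A.~Thakurta, ``Fully adaptive composition for Gaussian differential privacy,'' arXiv preprint, 2022.

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{l:shift}}\label{a:shift}

Append one more Gaussian coordinate, with its shift chosen so that $\sum_i|\mu_i|^2=m^2$ exactly. Let $\Xi=\sum_i\mu_i\cdot\zeta_i$. Successive conditioning gives $\E\exp(z\Xi-z^2m^2/2)=1$ for all real $z$, so $\Xi\sim N(0,m^2)$.

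Let $Q$ have density $\exp(-\Xi-m^2/2)$ with respect to the original measure. The two measures agree on $\mathcal F_0$, and under $Q$ the conditional law of $\zeta_i+\mu_i$ given $\mathcal F_{i-1}$ is standard Gaussian. The two laws in the lemma are therefore the laws of the same random vector under these two measures. Their distance is at most $\E(1-e^{-\Xi-m^2/2})_+=\Upsilon(m)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{l:dual} and Theorem~\ref{th:lti}(c)}\label{a:dual}

\emph{Part (a).} Given a probe, use $d_k=p_k/\lambda_k$ in \eqref{e:comp}. Then $e_{\tau-1}=0$ and $u_\tau=0$. By \eqref{e:adj}, Cauchy--Schwarz and \eqref{e:adm},
\[
\sum_k\frac{|p_k|^2}{\lambda_k}=\sum_{k\ge\tau}\theta_k\cdot C_ke_k+\sum_{k>\tau}G_k^\top p_k\cdot u_k\le\sqrt{\cE}\,\Big(\sum_k\frac{|p_k|^2}{\lambda_k}\Big)^{1/2}.
\]

\emph{Part (b).} Put $C_0=0$ and $X_t=C_t^\top C_t$. As long as $0\preceq X_k\prec\lambda_kI$, define
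\begin{gather*}
Y_k=X_k(I-X_k/\lambda_k)^{-1},\qquad W_k=(I+G_kG_k^\top Y_k)^{-1}A_k,\qquad K_k=G_k^\top Y_kW_k,\\
X_{k-1}=C_{k-1}^\top C_{k-1}+A_k^\top Y_kW_k.
\end{gather*}
Then $A_k-G_kK_k=W_k$ and $A_k^\top Y_kW_k=K_k^\top K_k+W_k^\top Y_kW_k\succeq0$.

We claim that whenever $X_\tau$ is defined and $\tau\ge1$, each $x\in\R^n$ has a probe starting at $\tau$ with
\begin{equation}\label{e:claim}
p_\tau=X_\tau x,\qquad\cE-\sum_{k>\tau}|p_k|^2/\lambda_k=x^\top X_\tau x.
\end{equation}
For $\tau=t$, take $\theta_t=C_tx$. Otherwise let $k=\tau+1$, take the probe starting at $k$ for $x'=(I-X_k/\lambda_k)^{-1}W_kx$, and prepend $\theta_\tau=C_\tau x$. Since $p_k=X_kx'=Y_kW_kx$, we get $p_\tau=X_\tau x$. The second quantity in \eqref{e:claim} becomes
\[
|C_\tau x|^2+|G_k^\top p_k|^2+p_k\cdot(x'-p_k/\lambda_k)=|C_\tau x|^2+|K_kx|^2+Y_kW_kx\cdot W_kx=x^\top X_\tau x,
\]
which proves the claim.

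Apply \eqref{e:claim} to a unit eigenvector of $X_\tau$ with eigenvalue $\mu$. The hypothesis gives
\[
\mu^2/\lambda_\tau\le\rho\cE-\sum_{k>\tau}|p_k|^2/\lambda_k\le\rho\mu.
\]
Hence $X_\tau\preceq\rho\lambda_\tau I$, and the recursion continues down to $X_0$. Completing the square gives $(x+d)^\top X_k(x+d)\le x^\top Y_kx+\lambda_k|d|^2$ for all $x$ and $d$. Along \eqref{e:comp} we therefore have
\begin{equation}\label{e:diss}
|u_k|^2+|C_{k-1}e_{k-1}|^2+e_k^\top X_ke_k\le e_{k-1}^\top X_{k-1}e_{k-1}+\lambda_k|d_k|^2.
\end{equation}
Summing over $k$ gives \eqref{e:adm}.

\emph{Part (c).} By (a), every mixture satisfies $\sum_kq_k/\lambda_k\le1$ for admissible $\lambda$. By Cauchy--Schwarz, its value is at most $M$.

The vectors $q$ of mixtures form the convex hull of a compact subset of $\R^t$. So the value attains its maximum $m$ at some $q^*$. If $m=0$, all sensitivities vanish, and $M=0$ by (b). Otherwise let $\mathcal I=\{k:q_k^*>0\}$. Every $q$ vanishes outside $\mathcal I$, since otherwise a step of size $\eps$ from $q^*$ towards $q$ would gain order $\sqrt\eps$ and lose only $O(\eps)$. First-order optimality gives
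\[
\sum_{k\in\mathcal I}\eta_kq_k/\sqrt{q_k^*}\le m\qquad\text{for every mixture.}
\]
Put $\lambda_k=m\sqrt{q_k^*}/\eta_k$ on $\mathcal I$ and $\lambda_k=\eps$ elsewhere. By homogeneity, $\sum_k|p_k|^2/\lambda_k\le\cE$ for every probe, so $(1+\eps)\lambda$ is admissible by (b). Since $\sum_{k\in\mathcal I}\lambda_k\eta_k^2=m^2$, letting $\eps\to0$ gives $M\le m$. \hfill$\square$

\medskip
\emph{Theorem~\ref{th:lti}(c).} For a stabilizing $K$, Parseval's identity gives \eqref{e:adm} at every horizon with any constant weight above the squared norm in the statement. By (a), that norm is at least $\kappa$.

Conversely, let $\lambda>\kappa^2$ and run the recursion of (b) with constant weights. Its update is order preserving, because
\[
x^\top X_{k-1}x=|Cx|^2+\min_u\max_d\Big[|u|^2-\lambda|d|^2+(Ax-Gu+d)^\top X_k(Ax-Gu+d)\Big].
\]
Its iterates from zero therefore increase, and by the proof of (b) they are bounded by $\kappa^2I$. They converge to a fixed point $X$, whose gain $K$ satisfies \eqref{e:diss} with constant matrices.

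Suppose that $(A-GK)x=\mu x$ with $|\mu|\ge1$ and $x$ complex. Taking $d=0$ gives $|Kx|^2+|Cx|^2\le(1-|\mu|^2)x^*Xx\le0$. Then $Ax=\mu x$ and $Cx=0$, so $x=0$ by detectability. Thus $K$ is stabilizing, and summing \eqref{e:diss} bounds the norm in the statement by $\sqrt\lambda$. \hfill$\square$

\subsection{Proof of Lemma~\ref{l:memory}}\label{a:memory}

Given $(s_0,v)$, the vector $y$ in \eqref{e:free} is Gaussian with identity covariance. Multiplying all the functions $d_k$ by $1-\eps$ moves its mean, and hence its law, by $O(\eps)$. We may therefore assume $|d_k|\le(1-\eps)\eta_k$.

For $\delta>0$, let $\iota_k$ be a Borel isomorphism from the Euclidean space of tuples $(s_0,v_{1:k},z_k)$ onto $[0,\delta)^n$. We let the true state at step $k\ge1$ be
\[
s_k=\delta\lfloor(x_k+z_k)/\delta\rfloor+\iota_k(s_0,v_{1:k},z_k),
\]
with the floor taken coordinatewise. For $k\ge2$, the tuple $(s_0,v_{1:k-1},z_{k-1})$ can be read from $s_{k-1}$ modulo $\delta$. So for every $k\ge1$, $s_k$ is a Borel function of $(s_{k-1},a_{k-1},v_k)$ that does not depend on the plan.

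Since $|s_k-x_k-z_k|\le\sqrt n\,\delta$, the residual of this transition differs from $d_k$ by at most $(1+\|A_k\|)\sqrt n\,\delta$. For small $\delta$ it has norm at most $\eta_k$ on all reachable arguments. Set it to zero wherever the prescription would exceed $\eta_k$. This defines a model $P\in\cP$.

Under any plan, $o_k-C_kz_k=C_kx_k+w_k+C_k(s_k-x_k-z_k)$. The last term is $O(\delta)$ and is determined by $(s_0,v,w_{1:k-1})$. By Lemma~\ref{l:shift} with $X=(s_0,v)$, the law of $y$ under $P_\sigma$ is within $O(\delta)$ of the law in \eqref{e:free}, uniformly in $\sigma$. Choose $E$ to attain the distance between the latter law and that under $\hP$, and let $\delta\to0$. \hfill$\square$

\subsection{Proof of Lemma~\ref{l:miss}}\label{a:miss}

We may assume $\eps\le1$. Let $O'$ be thick, and let $X\sim N(\mu,\Sigma)$ have density $f$, with $\Sigma\succ0$. Integrating over the centers of unit balls and using thickness gives
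\begin{align*}
\vol(\Ball(0,1))\Pr(X\in\partial^\eps O')&\le c_{O'}\eps\int\vol\big(O'\cap\Ball(x,3)\big)\sup_{\Ball(x,1)}f\ dx\\
&\le c_{O'}\eps\vol(\Ball(0,3))\int_{O'}\ \sup_{\Ball(y,4)}f\ dy.
\end{align*}
The last supremum is at most $f(y)\exp(4|\Sigma^{-1}(y-\mu)|)$. By H\"older's inequality,
\begin{equation}\label{e:layer}
\Pr(X\in\partial^\eps O')\le c_2\,\eps\,\Pr(X\in O')^{1-\delta},
\end{equation}
where $c_2$ depends on $O'$, $\Sigma$ and $\delta$, but not on $\mu$.

Now work under $\hP_\sigma$. Let $\mathcal G_k$ be generated by $o_{1:k}$ and $s_0,\dots,s_{k-n}$, with no states included if $k<n$. The sequences $o_{1:k}$ and $y_{1:k}$ determine each other, and they determine $z_{0:k}$. The pair of processes $(s_k-z_k,y_k)$ is jointly Gaussian and does not depend on the plan. Hence $s_k$ is conditionally Gaussian given $\mathcal G_k$, with a deterministic covariance $\Sigma_k$ that does not depend on the plan.

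For $k\ge n$, the covariance of $s_k-z_k$ given $s_{k-n}-z_{k-n}$ is positive definite by controllability. Conditioning on $n$ further observations with non-singular noise keeps it positive definite. So $\Sigma_k\succ0$, and it is the same matrix for all $k\ge n$. For $k<n$ we also have $\Sigma_k\succ0$, because $b_0$ is non-degenerate and $[A\ G]$ has full row rank. Thus \eqref{e:layer} applies conditionally on $\mathcal G_k$, with one constant for all $k$. In particular, $s_t$ is within $\eps$ of the boundary of some region with probability $O(\eps)$.

Let $T$ be the first time at which the state is in $O$, and let $\nu_k=\hP_\sigma(T>k-n,\ s_k\in O)$. Then $\nu_k\le\hP_\sigma(k-n<T\le k)$, so $\sum_k\nu_k\le n$. The event $\{T>k-n\}$ belongs to $\mathcal G_k$ and contains $\{T\ge k\}$. By \eqref{e:layer}, Jensen's inequality and H\"older's inequality,
\[
\sum_{k=0}^t\hP_\sigma\big(T\ge k,\ s_k\in\partial^\eps O\big)\le c_2\,\eps\sum_{k=0}^t\nu_k^{1-\delta}\le c_2\,\eps\,n^{1-\delta}(t+1)^\delta.
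\]
Adding the two contributions proves the lemma. \hfill$\square$

\end{document}
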